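# Limits of Gaussian Variational Inference for Spectral Mixture Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral mixture (SM) kernel can be trained by maximizing an evidence lower bound (ELBO) over a Gaussian distribution of $M$ spectral points. We determine how close this ELBO can come to the exact log marginal likelihood of $N$ observations. The kernel and noise level are fixed and correctly specified, the prior of the spectral points matches the kernel, and the inputs have bounded local density. When $N$ is large and each kernel component receives many more than $N$ points, Gaussian variational distributions remove only a vanishing fraction of the expected gap left by the prior. This holds even with untied parameters and arbitrary dependence between points. We then construct better distributions and prove matching bounds for an equally spaced time series. If each point follows a mixture of $J$ Gaussians, the allocation is balanced, and $N\le M\le e^N$, the smallest expected gap has order
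$$\frac{N^2}{M}\,e^{-\Theta(J^2/N^2)}+\frac{N^3}{M^2}.$$
Thus, for $M=N^\gamma$ with $3/2<\gamma<2$, order $N\sqrt{\log N}$ variational components are necessary and sufficient for a bounded gap. On the same design, the variance-based allocation of spectral points can lose an arbitrarily large factor against the optimal allocation.

## 1 Introduction

The SM kernel [1] describes the spectrum of a stationary Gaussian process ($\mathcal{GP}$) by a Gaussian mixture. Jung, Song and Park [2] train it by drawing spectral points from a Gaussian variational distribution and maximizing the resulting ELBO. They refine this method with an allocation of the points among the kernel components and with an approximate natural gradient.

The ELBO stands in for the log marginal likelihood of the SM kernel, so we ask how small the gap between the two can be made. One could improve the optimizer, change the allocation, untie the variational parameters, or use more Gaussian components. Lower bounds for random features do not settle this question. The variational distribution is fitted after seeing the outputs, and it may have far more parameters than there are observations.

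We study the question for data drawn from a fixed SM kernel on inputs of bounded local density. When the spectral points greatly outnumber the observations, we show that closing the gap requires each point's distribution to follow a periodogram of the data. The periodogram oscillates rapidly, whereas the ratio of a small Gaussian mixture to the prior crosses each level only a few times. This gives a lower bound with the exact leading constant.

We also construct mixtures that do follow the periodogram. For an equally spaced time series, the two bounds match and give the trade-off between the number of spectral points and the size of the variational family.

## 2 Preliminaries

### 2.1 Spectral Mixture (SM) Kernel

Fix weights $w_1,\dots,w_Q>0$ and nondegenerate Gaussian densities $\nu_r=\mathcal N(\mu_r,\operatorname{diag}\sigma_r^2)$ on $\mathbb R^D$. For inputs $X=\{x_1,\dots,x_N\}$ and a frequency $s$, put
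$$e_s=(e^{2\pi \mathrm i\, s^Tx_a})_{a\le N},\qquad K_s=\operatorname{Re}(e_se_s^*)=\big[\cos 2\pi s^T(x_a-x_b)\big]_{a,b}.$$
The SM Gram matrix is $K=\sum_r w_r\int K_s\,d\nu_r(s)$. The outputs follow $Y\sim P=\mathcal N(0,\Sigma)$, where $\Sigma=K+\sigma_\epsilon^2I$ and $\sigma_\epsilon>0$.

We assume that each unit cube contains at most $n_0$ inputs. Positive constants $c,C$, including those implicit in $\asymp$, depend only on the kernel, $\sigma_\epsilon$, $D$ and $n_0$. They may change from line to line.

### 2.2 Sparse Spectrum $\mathcal{GP}$

An allocation assigns $m_r\ge1$ spectral points to component $r$. It may depend on $X$ and the kernel, but not on $Y$. Write
$$M=\sum_r m_r,\qquad m_0=\min_r m_r,\qquad \rho=N/m_0.$$
The allocation is *balanced* if $m_0\asymp M$.

A point $s_i$ in component $r$ has weight $a_i=w_r/m_r$ and prior $p_i=\nu_r$. Put $S=(s_1,\dots,s_M)$ and $p(S)=\prod_ip_i(s_i)$. The feature map of [2] gives
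$$Y\mid S\sim\mathcal N(0,\Sigma_S),\qquad \Sigma_S=\sum_i a_iK_{s_i}+\sigma_\epsilon^2I .$$

### 2.3 ELBO Gap and Variational Families

The objective of [2], with its expectation evaluated exactly, is
$$\mathcal L(q)=\int\log\mathcal N(Y;0,\Sigma_S)\,dq(S)-KL(q\|p).$$
We allow $q$ to depend measurably on $Y$ and define
$$\operatorname{Gap}(q)=\mathbb E_{Y\sim P}\big[\log\mathcal N(Y;0,\Sigma)-\mathcal L(q)\big].$$
The weights and noise variance are held at their true values.

Let $G_J$ be the infimum of the gap over all $q$ whose one-point marginals $q_i$ are mixtures of at most $J$ Gaussians. The mixture weights, means and covariance matrices may differ between points, and the joint distribution is otherwise arbitrary. The case $J=1$ contains the family of [2] and all full-covariance Gaussians. Let $G_\infty$ be the infimum over all $q$.

## 3 Limits of Approximate Inference for SM Kernel

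We address three questions: 1) how much of the gap Gaussian mixtures must leave, 2) how to construct distributions that leave less, and 3) when these bounds coincide. The proofs are in the supplementary material.

### 3.1 Lower Bound for Gaussian Variational Distributions

The relevant variance is that of the whitened Gram matrix:
$$\Delta=\Sigma^{-1/2}(\Sigma_S-\Sigma)\Sigma^{-1/2},\qquad V=\mathbb E_{S\sim p}\|\Delta\|_F^2 .$$
For $N\ge C$, it satisfies $V\asymp N^2/m_0$.

**Proposition 1.** *Let $N\ge C$ and $\rho\le c$. Then $\operatorname{Gap}(p)\le\frac V4(1+C\rho^{1/2})$, and for every $J\ge1$,*
$$G_J\ge\frac V4\Big(1-C\rho^{1/4}-C(J^D/N)^{1/(3D+3)}\Big),\tag{1}$$
$$G_J\ge V\Big(c\,e^{-CJ^2/N^{2/D}}-C\rho^{1/4}\Big).\tag{2}$$

If $N\to\infty$, $\rho\to0$ and $J=o(N^{1/D})$, it follows that $G_J/\operatorname{Gap}(p)\to1$. To leading order, the global variational optimum is no better than the prior. This conclusion applies to every optimizer, including natural gradient methods.

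### 3.2 Periodogram Variational Distribution

Write $[x]_b$ for $x$ clipped to $[-b,b]$, and set $t_i=Na_i$. Define
$$\Pi(s)=\frac{|e_s^*\Sigma^{-1}Y|^2-e_s^*\Sigma^{-1}e_s}{2N},\qquad H_i=\Pi-\int\Pi\,dp_i,\qquad h_i=t_iH_i .$$
We tilt the prior by this centered periodogram:
$$q^\star(S)=\prod_i p_i(s_i)\Big(1+[h_i(s_i)]_{1/2}-\int[h_i]_{1/2}\,dp_i\Big).\tag{3}$$
Given $Y$, the points are independent and share one distribution within each component, as in [2].

**Proposition 2.** *Let $N\ge C$ and $\rho\le c$.*

*(a) We have $\operatorname{Gap}(q^\star)\le CN^3/m_0^2$.*

*(b) Suppose also that $D=1$, that $X$ lies in an interval of length $L$, and that $m_0\le e^N$. For every $J\ge1$, there is a product of mixtures of at most $J$ Gaussians, shared within each component, with*
$$\operatorname{Gap}(q)\le CV\big(e^{-cJ^2/L^2}+\rho\big).$$

Changing the shape of the marginals therefore gains a factor of order $m_0/N$ over every Gaussian distribution. Both constructions use $\Sigma^{-1}$. They show what is attainable, and we make no claim about their running time.

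### 3.3 Optimal Gap for Equally Spaced Inputs

**Proposition 3.** *Let $X=\{1,\dots,N\}$ with $N\ge C$. For every allocation with $m_0\le e^N$ and every $J\ge1$,*
$$c\min\Big\{N,\ \frac{N^2}{m_0}e^{-CJ^2/N^2}+\frac{N^3}{m_0^2}\Big\}\le G_J\le C\min\Big\{N,\ \frac{N^2}{m_0}e^{-cJ^2/N^2}+\frac{N^3}{m_0^2}\Big\}.$$
*Moreover, $G_\infty\asymp\min\{N,N^3/m_0^2\}$.*

On this design, $q^\star$ is within a constant factor of exact posterior inference when $\rho\le c$. The proposition also covers $M\le N$, where every variational distribution loses a constant amount per observation.

## 4 Related Work

The sparse spectrum $\mathcal{GP}$ is due to Lázaro-Gredilla et al. [3]. Gaussian variational distributions over its frequencies appear in [4, 2] and in the later conference paper [5].

For sampled frequencies, Avron et al. [6] prove lower bounds for spectral approximation, and Potapczynski et al. [7] establish a bias in the log likelihood. Hoang et al. [8] bound the evidence error under a clustering condition. Stephenson et al. [9] show that $O(N^2\log N)$ frequencies suffice for a fixed total variation error. Our lower bounds allow the frequency distribution to be fitted to $Y$, and our construction gives a vanishing ELBO gap once $m_0\gg N^{3/2}$.

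Averaging the gap over outputs drawn from the model follows Burt et al. [10], who study inducing variables. The quantity $G_\infty$ is a divergence between a Gaussian and a conditionally Gaussian law. Celli and Peccati [11] bound distances between such laws, with dimension-dependent constants.

The closest approximation result is by Ma, Wu and Yang [12]. They obtain errors exponentially small in the squared number of components for location mixtures with a common variance. Our target is a posterior over many interacting points, and our components have arbitrary covariances. We know of no earlier bound on this ELBO gap in terms of the size of the variational family.

We borrow the zero count of Kalai, Moitra and Valiant [13], a concentration inequality from [14], and Gaussian quasi-interpolation [15]. The link between periodograms and frequency posteriors is classical [16].

## 5 Examples

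Both examples are analytic and use $X=\{1,\dots,N\}$.

### 5.1 Number of Spectral Points

For balanced allocations with $N\le M\le e^N$, Proposition 3 gives the following comparison.

| Marginals of $q$ | Order of the best gap | Gap vanishes exactly when |
|---|---|---|
| Gaussian | $N^2/M$ | $M\gg N^2$ |
| Mixtures with $J\le N$ | $N^2/M$ | $M\gg N^2$ |
| Mixtures with $J\ge CN\sqrt{\log M}$ | $N^3/M^2$ | $M\gg N^{3/2}$ |
| Unrestricted | $N^3/M^2$ | $M\gg N^{3/2}$ |

If $M\asymp N^\gamma$ for a fixed $\gamma\in(3/2,2)$, the least $J$ with $G_J\le1$ is $\Theta(N\sqrt{\log N})$.

### 5.2 Allocation of Spectral Points

Define the spectral density of the observations and the coefficients $b_r$ by
$$f_Y(s)=\sigma_\epsilon^2+\sum_r\frac{w_r}2\sum_{n\in\mathbb Z}\big(\nu_r(n+s)+\nu_r(n-s)\big),\qquad b_r=\int f_Y^{-2}\,d\nu_r .$$

**Proposition 4.** *Let $N\to\infty$, $M/N\to\infty$ and $J=o(N)$. The minimum of $G_J$ over allocations of $M$ points is*
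$$(1+o(1))\frac{N^2}{8M}\Big(\sum_rw_r\sqrt{b_r}\Big)^2,$$
*and $m_r\propto w_r\sqrt{b_r}$ attains it asymptotically. The allocation of [2, Proposition 2], evaluated at the true parameters, loses the limiting factor*
$$\frac{(\sum_rw_r)(\sum_rw_rb_r)}{(\sum_rw_r\sqrt{b_r})^2}.\tag{4}$$
*This factor is unbounded over kernels with $Q=2$.*

The loss occurs when a strong, narrow peak sits on a weak, broad background. The peak dominates the entrywise variance, while the background dominates the ELBO gap.

## 6 Conclusion

For a correctly specified SM kernel on an equally spaced time series, we determined the best ELBO gap as a function of the number of spectral points and the number of variational components. Gaussian distributions need $M\gg N^2$ for the gap to vanish. Sufficiently large mixtures reduce this to $M\gg N^{3/2}$, and no variational family does better. We have not determined the sharp dependence on $J$ for $D>1$. We also have not treated weights, noise levels or allocations fitted to the outputs.

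## 7 Broader Impact

This work is theoretical. It suggests caution in treating a converged sparse spectrum ELBO as the evidence of the exact $\mathcal{GP}$. It does not imply that the fitted model predicts poorly.

---

# Supplementary Material

## A Tools and Notation

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. For functions of $(Y,s_i)$, $\|\cdot\|_k$ is the norm in $L^k(P\otimes p_i)$. We use the following known facts.

**(T1) Entropy inequality.** For $\lambda>0$, we have $\lambda\,\mathbb E_\mu f\le KL(\mu\|\nu)+\log\mathbb E_\nu e^{\lambda f}$.

**(T2) Quadratic forms.** Let $z$ be standard Gaussian and $B\ne0$ be symmetric. Then $Z=z^TBz-\operatorname{tr}B$ satisfies $\mathbb EZ^2=2\|B\|_F^2$ and $\mathbb Ee^{c|Z|/\|B\|_F}\le2$.

**(T3) Concentration.** If changing the $i$-th of several independent variables changes $f$ by at most $c_i$, then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2\sum_i c_i^2/8$. For an $l$-Lipschitz function of a standard Gaussian vector, the bound is $\lambda^2l^2/2$.

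**(T4) Self-bounding inequality [14].** Let $F\ge0$ be a function of independent variables $S$, and let $F^{(i)}$ be its value after resampling the $i$-th. If $\sum_i\mathbb E[(F-F^{(i)})_+^2\mid S]\le aF$, then for $0<\lambda<1/a$,
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\frac{\lambda^2a\,\mathbb EF}{1-a\lambda}.$$

**(T5) Zero count [13].** A nontrivial linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2(n-1)$ zeros. Small perturbations preserve any finite pattern of strict signs. Hence every combination of $n$ Gaussians has at most $2(n-1)$ sign changes.

**(T6) Trace functions.** For symmetric $A,B$, we have $|\operatorname{tr}f(A)-\operatorname{tr}f(B)|\le\operatorname{Lip}(f)\|A-B\|_*$. If $f$ is convex and differentiable, then $\operatorname{tr}f(A)-\operatorname{tr}f(B)\le\operatorname{tr}[f'(A)(A-B)]$.

Put $z=\Sigma^{-1/2}Y$ and
$$A(s)=\Sigma^{-1/2}K_s\Sigma^{-1/2},\qquad \bar A_i=\int A\,dp_i,\qquad \delta_i(s)=a_i(A(s)-\bar A_i).$$
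Then $\Delta=\sum_i\delta_i(s_i)$ and $h_i=\frac12(z^T\delta_iz-\operatorname{tr}\delta_i)$.

Each component kernel has Gaussian decay. The density assumption therefore bounds the absolute row sums of its Gram matrix, so $cI\preceq\Sigma\preceq CI$ and $\|\bar A_i\|\le C$. Also, $A(s)$ is positive semidefinite, has rank at most two, and has trace $\asymp N$. For $N\ge C$, it follows that
$$\|\delta_i(s)\|_F\asymp t_i,\qquad \|\delta_i(s)\|_*\le Ct_i\le C\rho,\qquad V\asymp\sum_it_i^2\asymp N\rho,\tag{5}$$
$$I+\Delta\succeq cI,\qquad \sum_ia_i\bar A_i\preceq I,\qquad \sum_i\mathbb E_p\delta_i^2\preceq C\rho I.\tag{6}$$
The last inequality uses $A^2\preceq CNA$. By (T2), uniformly in $s$,
$$\mathbb EH_i(s)^2\asymp1,\qquad \mathbb Ee^{c|H_i(s)|}\le2,\qquad\text{and}\qquad \sum_i\|h_i\|_2^2=V/2.\tag{7}$$

Let $\psi(x)=x-\log(1+x)$. Direct calculation gives
$$\log\frac{\mathcal N(Y;0,\Sigma_S)}{\mathcal N(Y;0,\Sigma)}=\sum_ih_i(s_i)-R,\qquad R=\tfrac12z^T\Delta^2(I+\Delta)^{-1}z-\tfrac12\operatorname{tr}\psi(\Delta).$$
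Write $\mathbb E_q$ for expectation over $S$ given $Y$, and put $\mathcal K=\mathbb E\,KL(q\|p)$. Then
$$\operatorname{Gap}(q)=\mathcal K-\sum_i\mathbb E\int h_i\,dq_i+\mathbb E\,\mathbb E_qR.\tag{8}$$
The last two terms are finite, so we may assume $\mathcal K<\infty$. Note that $\mathcal K$ is the divergence of the joint law of $(Y,S)$ from $P\otimes p$. Finally, put $\varphi(u)=(1+u)\log(1+u)-u$. If $q_i=(1+u_i)p_i$, then $KL(q_i\|p_i)=\int\varphi(u_i)\,dp_i$.

**Lemma 5.** *Let $\Xi=\sum_i\xi_i$ be a sum of independent centered symmetric matrices with $\|\xi_i\|\le C\rho$ and $\Lambda=\mathbb E\Xi^2\preceq C\rho I$. Then $\|\mathbb E\Xi^3\|+\|\mathbb E\Xi^4\|\le C\rho^2$.*

*Proof.* We have $\mathbb E\Xi^3=\sum_i\mathbb E\xi_i^3$ and $\pm\xi_i^3\preceq C\rho\,\xi_i^2$, which gives the first bound. Next,
$$\mathbb E\Xi^4=\sum_i\mathbb E\xi_i^4+\sum_{i\ne j}\mathbb E\big(\xi_i^2\xi_j^2+\xi_i\xi_j^2\xi_i+\xi_i\xi_j\xi_i\xi_j\big).$$
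The first sum is at most $C\rho^2\Lambda$. The three remaining sums are at most $\Lambda^2$, $\|\Lambda\|\Lambda$ and $\|\Lambda\|\Lambda$. For the last, use $2v^T\xi_i\xi_j\xi_i\xi_jv\le|\xi_j\xi_iv|^2+|\xi_i\xi_jv|^2$. We apply the lemma only with $\rho\le1$, where these bounds give the claim. ∎

In particular, for $\rho\le 1$, Lemma 5 and Cauchy–Schwarz give
$$\mathbb E_p\operatorname{tr}\Delta^4\le C\rho V,\qquad \mathbb E_p\operatorname{tr}|\Delta|^3\le C\rho^{1/2}V.\tag{9}$$

## B Proof of Proposition 1

We have $\operatorname{Gap}(p)=\mathbb E_p\operatorname{tr}\chi(\Delta)$, where $\chi(x)=\frac12\big(\log(1+x)-\frac x{1+x}\big)$. For $1+x\ge c$, we have $\chi(x)\le x^2/4+C|x|^3$, so (9) proves the upper bound. On the same range $\chi(x)\le x/2+C$, and therefore
$$\operatorname{Gap}(p)\le CN\quad\text{for every allocation.}\tag{10}$$

For the lower bounds, set $\kappa=\rho^{1/3}\le1/2$. We first show that fitting $q$ to the data cannot appreciably reduce $R$.

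**Lemma 6.** *For every $q$, we have $\mathbb E\,\mathbb E_qR\ge V/4-\kappa\mathcal K-C\kappa V$.*

*Proof.* Let $F=\operatorname{tr}\psi(\Delta)$ and $T=\psi'(\Delta)$. Since $\psi(x)\le x^2/2+C|x|^3$ for $1+x\ge c$, (9) gives $\mathbb E_pF\le V/2+C\rho^{1/2}V$. By (T6),
$$F-F^{(i)}\le a_i\operatorname{tr}\big[T(A(s_i)-A(s_i'))\big].$$
Using $(\operatorname{tr}TA)^2\le\operatorname{tr}A\cdot\operatorname{tr}(T^2A)$ and (6), we obtain
$$\sum_i\mathbb E[(F-F^{(i)})_+^2\mid S]\le C\rho\operatorname{tr}[T^2(\Delta+2I)]\le C\rho F.$$
The last step uses $x^2(x+2)/(1+x)^2\le C\psi(x)$ for $1+x\ge c$. Now (T4) and (T1), with $\lambda=1/\kappa$, give
$$\mathbb E\,\mathbb E_qF\le V/2+\kappa\mathcal K+C\kappa V.\tag{11}$$

For the quadratic term, let $b(x)=\min(x^2,\kappa^2)/(1+\kappa)$. Then $0\le b(x)\le x^2/(1+x)$ for $x>-1$. For fixed $S$ and $\lambda=1/\kappa$,
$$\log\mathbb E_ze^{-\lambda z^Tb(\Delta)z}=-\tfrac12\operatorname{tr}\log(I+2\lambda b(\Delta))\le-\lambda(1-\kappa)\operatorname{tr}b(\Delta).$$
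By (T6) and (5), changing $s_i$ changes $\operatorname{tr}b(\Delta)$ by at most $C\kappa t_i$. Also, $\min(x^2,\kappa^2)\ge x^2-x^4/\kappa^2$, so (9) gives $\mathbb E_p\operatorname{tr}b(\Delta)\ge(1-C\kappa)V$. Applying (T3) and then (T1) yields
$$\mathbb E\,\mathbb E_q\,z^Tb(\Delta)z\ge V-\kappa\mathcal K-C\kappa V.$$
Subtract (11) and divide by two. ∎

The next lemma reduces the gap to a least squares problem for the marginals.

**Lemma 7.** *For every $q$, there are bounded functions $g_i$, each a nondecreasing function of $q_i/p_i$, such that*
$$\operatorname{Gap}(q)\ge\tfrac12\sum_it_i^2\|g_i-H_i\|_2^2-C\rho^{1/4}V.$$

*Proof.* Write $u_i=q_i/p_i-1$. Since $p$ is a product, $KL(q\|p)\ge\sum_iKL(q_i\|p_i)$. Equations (7) and (8), Lemma 6, and $\int h_i\,dp_i=0$ give
$$\operatorname{Gap}(q)\ge\sum_i\mathbb E\int d(u_i,h_i)\,dp_i-C\kappa V,\qquad d(u,h)=(1-\kappa)\varphi(u)-hu+\tfrac12h^2.$$
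Fix $i$ and drop the index. Put $B=\rho^{-1/24}$, $y=Bt\le\kappa$ and $\bar u=[u]_y$.

Suppose that $|h|\le y/4$. The derivative $(1-\kappa)\log(1+u)-h$ is nonnegative for $u\ge y$ and nonpositive for $u\le-y$. Hence $d(u,h)\ge d(\bar u,h)$. Since $\varphi(u)\ge u^2/2-|u|^3/6$,
$$d(u,h)\ge\tfrac12(\bar u-h)^2-(\kappa+y)y^2\ge\tfrac12(\bar u-h)^2-2\rho^{1/4}t^2.$$

Suppose instead that $|h|>y/4$. Young's inequality $2hu\le\varphi(u)+e^{2h}-1-2h$ gives $d(u,h)\ge-h^2e^{2|h|}$. Since $|\bar u-h|\le5|h|$,
$$d(u,h)\ge\tfrac12(\bar u-h)^2-14h^2e^{2|h|}.$$
By (7), the expectation of this error on $\{|H|>B/4\}$ is at most $Ct^2e^{-cB}\le C\rho^{1/4}t^2$. Take $g=\bar u/t$ and sum over $i$. ∎

Only the following step uses the form of the variational family.

**Lemma 8.** *Let $q_i$ be a mixture of at most $J$ Gaussians, and let $g$ be a nondecreasing function of $q_i/p_i$. Both may depend on $Y$. Let $\omega$ be a deterministic product probability density whose factors are unimodal and bounded by $\omega_0$. With $l=1+J\omega_0$,*
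$$\mathbb E\int(g-H_i)^2\omega\ge\mathbb E\int H_i^2\omega-C(l^D/N)^{1/(3D+3)}.$$

*Proof.* Write $H=H_i$, fix $b>0$, and put $\tilde g=[g]_b/b$. On a line parallel to a coordinate axis, $q_i-\theta p_i$ is a combination of at most $J+1$ Gaussians for every $\theta$. By (T5) and monotonicity, $\tilde g$ crosses each level at most $2J$ times. Integrating over the levels in $[-1,1]$ bounds its total variation on the line by $4J$.

The variation of $f=\tilde g\omega$ on the line is therefore at most $4J+2$ times the supremum of $\omega$ there. Integrating over parallel lines, one coordinate at a time, gives
$$\int|f(s+v)-f(s)|\,ds\le Cl|v|.$$
Let $\gamma$ be the density of $\mathcal N(0,\varepsilon^2I)$, with $\varepsilon\le1$. Then $\int|f-f*\gamma|\le Cl\varepsilon$ and $|f-f*\gamma|\le\omega+\omega*\gamma$. Cauchy–Schwarz and (7) give
$$\mathbb E\Big|\int H\,(f-f*\gamma)\Big|\le C(l\varepsilon)^{1/2}.$$

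Convolution with $\gamma$ multiplies entry $(a,a')$ of $K_s$ by $e^{-2\pi^2\varepsilon^2|x_a-x_{a'}|^2}$. By the density assumption, the resulting matrix has squared Frobenius norm at most $CN\varepsilon^{-D}$. Since $\|\bar A_i\|_F^2\le CN$, (T2) gives
$$\mathbb E\Big|\int H\,(f*\gamma)\Big|\le\int\mathbb E|H*\gamma|\,\omega\le C(N\varepsilon^D)^{-1/2}.$$
Choose $\varepsilon=(lN)^{-1/(D+1)}$. Then $\mathbb E|\int Hf|\le C\eta$, where $\eta=(l^D/N)^{1/(2D+2)}$.

Clipping is a contraction, so
$$(g-H)^2\ge([g]_b-[H]_b)^2\ge H^2-2[g]_bH-3H^2\mathbf 1_{\{|H|>b\}}.$$
After integration, the loss is at most $Cb\eta+C/b^2$. Take $b=\eta^{-1/3}$. ∎

Lemmas 7 and 8 with $\omega=p_i$, together with (5) and (7), prove (1).

For (2), let $\omega$ be uniform on a cube centered at the mean of $p_i$, with side $d_0=\max(1,C_1J/N^{1/D})$. Then $l\le1+N^{1/D}/C_1$. For large $C_1$ and $N$, Lemma 8 and (7) give $\mathbb E\int(g_i-H_i)^2\omega\ge c$. Since $p_i\ge ce^{-Cd_0^2}\omega$, Lemma 7 proves (2). ∎

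## C Proof of Proposition 2

**Lemma 9.** *Let $q=\prod_i(1+u_i)p_i$, where $|u_i|\le1$, $\int u_i\,dp_i=0$ and $\|u_i\|_4\le Ct_i$. Then*
$$\operatorname{Gap}(q)\le\tfrac12\sum_i\|u_i-h_i\|_2^2+C\rho V.$$

*Proof.* Since $\varphi(u)\le u^2/2+|u|^3$, the first two terms of (8) total at most
$$\tfrac12\sum_i\|u_i-h_i\|_2^2-V/4+C\rho V.$$
It remains to prove $\mathbb E\,\mathbb E_qR\le V/4+CN\rho^2$. From $\psi(x)\ge x^2/2-x^3/3$ and (6),
$$R\le\tfrac12z^T(\Delta^2-\Delta^3+C\Delta^4)z-\tfrac14\operatorname{tr}\Delta^2+\tfrac16\operatorname{tr}\Delta^3.\tag{12}$$

Given $Y$, write $\Delta=\Gamma+\Xi$ with $\Gamma=\mathbb E_q\Delta$. Put $\Lambda=\mathbb E_q\Xi^2$ and $\Psi=\mathbb E_q[\Xi zz^T\Xi]$. Since $q_i\le2p_i$, (6) gives $\Lambda\preceq C\rho I$, and Lemma 5 applies to $\Xi$.

For a family of functions $f=(f_i)$, define $\Phi(f)=\sum_ia_i\int f_iA\,dp_i$. Cauchy–Schwarz gives
$$|v^T\Phi(f)v'|^2\le\big(v^T\Phi(1)v\big)\big(v'^T\Phi(f^2)v'\big).$$
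As $\Phi(1)\preceq I$, we obtain Kadison's inequality $\Phi(f)^2\preceq\Phi(f^2)$.

Now $\Gamma=\Phi(u)$, so $\|\Gamma\|\le1$ and $\Gamma^2\preceq\Phi(u^2)$. Independence and $Azz^TA\preceq(z^TAz)A$ give $0\preceq\Psi\preceq2\Phi(f)$ with $f_i=a_iz^TAz$. Hence $\|\Psi\|_F^2\le4\operatorname{tr}\Phi(f^2)$. Since $\|z^TAz\|_2\le CN$, these bounds yield
$$\mathbb E\big(\|\Gamma\|_F^2+|\Gamma z|^2+\|\Psi\|_F^2\big)\le CN\rho^2.\tag{13}$$

The terms of degree three and four in (12) satisfy
$$\begin{aligned}
\mathbb E_q\,z^T\Delta^3z&=z^T\Gamma^3z+2z^T\Gamma\Lambda z+\operatorname{tr}(\Gamma\Psi)+z^T(\mathbb E_q\Xi^3)z,\\
\mathbb E_q\operatorname{tr}\Delta^3&=\operatorname{tr}\Gamma^3+3\operatorname{tr}(\Gamma\Lambda)+\operatorname{tr}\mathbb E_q\Xi^3,\\
\mathbb E_q\,z^T\Delta^4z&\le4\big(|\Gamma^2z|^2+\operatorname{tr}(\Gamma^2\Psi)+z^T\Gamma\Lambda\Gamma z+z^T(\mathbb E_q\Xi^4)z\big).
\end{aligned}$$
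By (13), Lemma 5 and Cauchy–Schwarz, each term on the right has expected absolute value at most $CN\rho^2$.

For degree two, $\mathbb E_q\Delta^2=\Gamma^2+\Lambda$. Equation (13) controls $\Gamma^2$, while (5) and (T2) give
$$\mathbb E\,z^T\Lambda z\le\sum_i\mathbb E\int|\delta_iz|^2(1+u_i)\,dp_i\le V+C\sum_it_i^3,$$
$$\mathbb E\operatorname{tr}\Lambda=\sum_i\mathbb E\Big[\int\|\delta_i\|_F^2(1+u_i)\,dp_i-\Big\|\int\delta_iu_i\,dp_i\Big\|_F^2\Big]\ge V-C\sum_it_i^3.$$
Substitute these into (12) and use $\sum_it_i^3\le CN\rho^2$. ∎

**Part (a).** The tilt in (3) satisfies the hypotheses of Lemma 9. Centering is a contraction in $L^2$, so
$$\|u_i-h_i\|_2\le\|[h_i]_{1/2}-h_i\|_2\le2\|h_i^2\|_2\le Ct_i^2.$$
Hence $\operatorname{Gap}(q^\star)\le C\rho V\le CN^3/m_0^2$.

**Part (b).** Fix $\varepsilon\in[\rho,1/2]$. Define $\beta$, $\eta$ and $B$ by
$$e^{2\pi^2\beta^2L^2}=\varepsilon^{-1/4},\qquad \eta=\frac1{4L},\qquad B=\varepsilon^{-1/2}.$$
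Since $L\ge cN$ and $\varepsilon\ge e^{-N}$, we have $\beta,\eta\le1$ for $N\ge C$.

Let $\phi_j(s)=\eta\,\mathcal N(s;j\eta,\beta^2)$. Poisson summation gives
$$\sum_{j\in\mathbb Z}e^{2\pi\mathrm i\tau j\eta}\phi_j(s)=\sum_{k\in\mathbb Z}e^{2\pi\mathrm i(\tau+4Lk)s}\,e^{-2\pi^2\beta^2(\tau+4Lk)^2}.$$
Therefore, for $|\tau|\le L$,
$$\Big|\sum_je^{2\pi^2\beta^2\tau^2}\cos(2\pi\tau j\eta)\,\phi_j(s)-\cos2\pi\tau s\Big|\le2\varepsilon^{-1/4}\sum_{k\ge1}\varepsilon^{(4k-1)^2/4}\le3\varepsilon^2.\tag{14}$$
In particular, $|\sum_j\phi_j-1|\le3\varepsilon^2$ and $\sum_j\phi_j\le2$.

Write $\Pi(s)=\sum_{a,b}\Omega_{ab}\cos2\pi s\tau_{ab}$, where $\tau_{ab}=x_a-x_b$ and $\Omega=(\Sigma^{-1}YY^T\Sigma^{-1}-\Sigma^{-1})/(2N)$. By (T2), every deterministic symmetric matrix $E$ satisfies
$$\|\operatorname{tr}(\Omega E)\|_k\le C_k\max_{a,b}|E_{ab}|.\tag{15}$$
Set
$$\zeta_j=\sum_{a,b}\Omega_{ab}\,e^{2\pi^2\beta^2\tau_{ab}^2}\cos(2\pi\tau_{ab}j\eta).$$
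Then $\|\zeta_j\|_k\le C_k\varepsilon^{-1/4}$, and so $\|\zeta_j-[\zeta_j]_B\|_4\le B^{-5}\|\zeta_j\|_{24}^6\le C\varepsilon$.

For a point $i$ in component $r$, let $\mathcal J=\{j:|j\eta-\mu_r|\le C_1\sqrt{\log(1/\varepsilon)}\}$. For large $C_1$,
$$\int\sum_{j\notin\mathcal J}\phi_j\,dp_i=\sum_{j\notin\mathcal J}\eta\,\mathcal N(j\eta;\mu_r,\sigma_r^2+\beta^2)\le\varepsilon^6.$$
Hence $\|\sum_{j\notin\mathcal J}\phi_j\|_4\le C\varepsilon^{3/2}$. Define
$$f=\sum_{j\in\mathcal J}(B+[\zeta_j]_B)\phi_j,\qquad 0\le f\le4B.$$
By (14) and (15), the full sum $\sum_j(B+\zeta_j)\phi_j$ differs from $B+\Pi$ by at most $CB\varepsilon^2$ in $L^4$. Dropping the indices outside $\mathcal J$ costs $CB\varepsilon^{3/2}$, and clipping costs $C\varepsilon$. Thus $\|f-B-\Pi\|_4\le C\varepsilon$.

Take $u_i=t_i(f-\int f\,dp_i)$. Then $|u_i|\le4Bt_i\le C\rho^{1/2}\le1$ and $\|u_i-h_i\|_4\le C\varepsilon t_i$. Moreover,
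$$q_i=\Big(1-t_i\int f\,dp_i\Big)p_i+t_i\sum_{j\in\mathcal J}(B+[\zeta_j]_B)\,\phi_jp_i.$$
The coefficients are nonnegative, and each $\phi_jp_i$ is a multiple of a Gaussian density. So $q_i$ is a mixture of at most $C_2L\sqrt{\log(1/\varepsilon)}$ Gaussians. Lemma 9 gives $\operatorname{Gap}(q)\le C(\varepsilon^2+\rho)V$.

Given $J$, choose $\varepsilon=\max\{\rho,e^{-J^2/(C_2L)^2}\}$. If this exceeds $1/2$, use $q=p$ instead. ∎

## D Proof of Proposition 3

Let $\bar P=\int\mathcal N(0,\Sigma_S)\,dp(S)$. The ELBO is at most the log density of $\bar P$, with equality at the posterior. Hence $G_\infty=KL(P\|\bar P)$. We first prove that, for every allocation,
$$KL(P\|\bar P)\ge cN\min(1,\rho^2).\tag{16}$$

Translate the grid so that it contains $\{-n+1,\dots,n-1\}$, where $n=\lfloor(N+1)/2\rfloor$. For $\xi\in[0,1]$, define
$$v_\xi(x)=n^{-1/2}(1-|x|/n)_+\cos2\pi\xi x,\qquad T(Y)=\int_0^1\cos(v_\xi^TY)\,d\xi.$$
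Note that $|v_\xi|\le1$.

The Fejér kernel $F_n(\xi)=\sum_x(1-|x|/n)_+\cos2\pi\xi x$ is nonnegative, has integral one over a period, and is at least $4n/\pi^2$ for $|\xi|\le1/(2n)$. The vector $v_\xi$ is orthogonal to $(\sin2\pi sx)_x$. Its inner product with $(\cos2\pi sx)_x$ is
$$W(\xi,s)=\frac{F_n(\xi-s)+F_n(\xi+s)}{2\sqrt n}\ge0,\qquad \int_0^1W(\xi,s)\,d\xi=n^{-1/2}.$$

*Concentration.* Under $\bar P$, we can write
$$Y_x=\sum_i\sqrt{a_i}\,(\alpha_i\cos2\pi s_ix+\alpha_i'\sin2\pi s_ix)+\sigma_\epsilon\epsilon_x$$
with independent standard Gaussians $\alpha_i,\alpha_i',\epsilon_x$. We have $|\partial T/\partial\alpha_i|\le\sqrt{a_i/n}$ and $\partial T/\partial\alpha_i'=0$. Bessel's inequality gives $|\nabla_\epsilon T|^2\le\sigma_\epsilon^2/n$. Since $\sum_ia_i\le C$, the squared Lipschitz constant of $T$ is at most $C/N$ for every $S$.

Put $Z_i(\xi)=a_iW(\xi,s_i)^2/2$. Then
$$\mathbb E[T\mid S]=\int_0^1\exp\Big(-\tfrac12\sigma_\epsilon^2|v_\xi|^2-\sum_iZ_i(\xi)\Big)d\xi.$$
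Deleting $Z_i$ increases this by at most $\int\min(1,Z_i)\le\int\sqrt{Z_i}\le\sqrt{a_i/n}$. The same bound therefore holds for changing $s_i$. The two parts of (T3) give
$$\log\mathbb E_{\bar P}e^{\lambda(T-\mathbb E_{\bar P}T)}\le C\lambda^2/N\qquad(\lambda\in\mathbb R).$$
By (T1), $KL(P\|\bar P)\ge cN(\mathbb E_{\bar P}T-\mathbb E_PT)^2$.

*Separation of the means.* Since $\mathbb E_p\Sigma_S=\Sigma$,
$$\mathbb E_{\bar P}T-\mathbb E_PT=\int_0^1e^{-v_\xi^T\Sigma v_\xi/2}\Big(\prod_i\mathbb Ee^{-(Z_i-\mathbb EZ_i)}-1\Big)d\xi.$$
The exponential prefactor is at least $c$. Each factor in the product is at least one by Jensen's inequality.

Consider the $m_0$ points of a smallest component. The component's Gram matrix has bounded norm, so $\mathbb EZ_i\le Ca_i$. With probability at least $c/N$, we have $|s_i-\xi|\le1/(2n)$. On this event $Z_i\ge ca_iN$, and hence $Z_i-\mathbb EZ_i\ge c\rho$ for $N\ge C$.

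The function $e^{-y}-1+y$ is nonnegative, and it is at least $c\min(y,y^2)$ for $y\ge0$. Each of these $m_0$ factors is therefore at least $1+(c/N)\min(\rho,\rho^2)$. Their product is at least $1+c\min(1,\rho)$, which proves (16).

*Combining the bounds.* If $\rho$ exceeds the small constant in Propositions 1 and 2, then (10) and (16) give $G_J\asymp G_\infty\asymp N$, as claimed.

Otherwise, Proposition 2 gives the upper bounds, and (16) gives $G_J\ge G_\infty\ge c\rho V$. Write (2) as $G_J\ge V(y-C_3\rho^{1/4})$, with $y=ce^{-CJ^2/N^2}\le1$. If $y\ge2C_3\rho^{1/4}$, then $G_J\ge Vy/2$. If not, then $\rho\ge cy^4$. In both cases $G_J\ge cV(y^4+\rho)$, which is the required lower bound. ∎

## E Proof of Proposition 4

On the grid, Poisson summation identifies $f_Y$ as the symbol of the Toeplitz matrix $\Sigma$. The Gaussian decay of the kernel gives $|\Sigma e_s-f_Y(s)e_s|\le C$, and hence $|\Sigma^{-1}e_s-e_s/f_Y(s)|\le C$. Also,
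$$\|A(s)\|_F^2=\tfrac12(e_s^*\Sigma^{-1}e_s)^2+\tfrac12|e_s^T\Sigma^{-1}e_s|^2.$$
For $2s\notin\mathbb Z$, the sum $e_s^Te_s$ is bounded in $N$. Thus $\|A(s)\|_F^2/N^2\to1/(2f_Y(s)^2)$ almost everywhere. Dominated convergence and $\|\bar A_i\|_F^2\le CN$ give, uniformly over allocations,
$$V=(1+o(1))\frac{N^2}2\sum_r\frac{w_r^2b_r}{m_r}.$$

Along allocations with $\rho\to0$, Proposition 1 gives $G_J=(1+o(1))V/4$. Cauchy–Schwarz then gives the stated minimum and optimal proportions. Allocations with $\rho$ bounded away from zero cannot be optimal, because (16) gives them a gap of order $N\gg N^2/M$.

The rule of [2] chooses $m_r$ proportional to
$$w_r\Big[\sum_{a<b}\big(1+k_r(2\tau_{ab})+k_r(\tau_{ab})^2\big)\Big]^{1/2},$$
where $k_r(\tau)=\int\cos(2\pi s\tau)\,d\nu_r(s)$. The sum equals $N(N-1)/2+O(N)$. The proportions therefore converge to $w_r/\sum_{r'}w_{r'}$, which proves (4).

Finally, take $\sigma_\epsilon=1$, $(w_1,w_2)=(w,1)$, $\nu_1=\mathcal N(0,\theta^2)$ and $\nu_2=\mathcal N(0,1)$. Let $\theta\to0$. Substituting $s=\theta y$ and using dominated convergence,
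$$b_1\le\int(1+w\nu_1)^{-2}\,d\nu_1\to0.$$
The first component's contribution to $f_Y(s)$ tends to zero for every $s\notin\mathbb Z$, so $b_2$ tends to a positive limit. The factor (4) therefore tends to $w+1$, and $w$ is arbitrary. ∎
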